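# HALF A DIMENSION: MINIMAX RATES FOR RATIOS OF NOISE TO SIGNAL IN CONTINUOUS-TIME AUTOREGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask how accurately the weighted noise-to-signal ratios of Yao and Tong (2000) can be estimated when a scalar autoregression of order $d$ is recorded continuously on $[0,T]$. The noise is Gaussian with constant intensity, and the signal is a stable linear function plus a bounded $s$-Hölder function, where $d\ge4$ and $s<d/4$. We prove that the minimax mean absolute error is at least $T^{-4s/(4s+d_*)-o(1)}$, where $d_*=\max\{d-\frac12,\min(d,4s+3)\}$. For $s\le1$ we show that this exponent is exact. The usual exponent for independent data has $d$ in place of $d_*$. Thus, for $s\le1$ and $d\ge4s+\frac72$, a continuous record saves exactly half a dimension. The lower bound uses two smooth random signals whose strengths differ, but whose average effects on a single passage of the path agree to any prescribed polynomial accuracy.

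*Key words and phrases:* Continuous-time autoregression, degenerate diffusion, minimax lower bound, noise to signal ratio, quadratic functional.

## 1. Introduction

To separate signal from noise without a parametric model, one compares responses observed at nearly the same state. In a high-dimensional state space such coincidences are rare. A densely recorded time series seems to supply them in abundance, since observations which are close in time are also close in state. This paper studies what those neighbours are worth.

Yao and Tong (2000) considered stationary, absolutely regular pairs satisfying $Y_i=m(X_i)+\sigma(X_i)\epsilon_i$. Their leading example is the autoregression in which $X_i$ consists of $d$ lagged values of a scalar series. We study its continuous-time counterpart; see Brockwell, Davis and Yang (2007) for background. The state is $X_t=(Y(t),Y'(t),\ldots,Y^{(d-1)}(t))^\tau$, and its last coordinate $V_t$ satisfies

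$$dV_t=m(X_t)\,dt+dW_t,\tag{1.1}$$

where $W$ is a standard Brownian motion. The process is stationary with marginal density $p$, and is observed on $[0,T]$. For a weight function $w$, put

$$\xi_w^2=\frac{E\,w(X)}{E\{m^2(X)w(X)\}},\qquad \zeta_w^2=\frac{E\,w(X)}{E\{m^2(X)w(X)\}-E^2\{m(X)w(X)\}}.\tag{1.2}$$

If the weighted ratios of Yao and Tong are formed for the pairs $(X_{i\Delta},V_{(i+1)\Delta}-V_{i\Delta})$ and multiplied by $\Delta$, they converge to (1.2) as $\Delta\to0$.

Extending Doksum and Samarov (1995), Yao and Tong proved root-$n$ asymptotic normality for a univariate regressor and a regression function with four derivatives. For independent data, the limits of such results are well understood. If the smoothness $s$ is below $d/4$, the minimax rate for quadratic and related functionals is $n^{-4s/(4s+d)}$. See Bickel and Ritov (1988) and Birgé and Massart (1995) for densities, and Robins et al. (2008, 2009) for regression with a sufficiently smooth design. Shen, Gao, Witten and Han (2020) treat a constant error variance, and Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) examine rough designs.

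Continuous records are known to improve the estimation of the marginal density (Castellana and Leadbetter (1986)). On the other hand, Dalalyan and Reiß (2007) showed that inference on a sufficiently smooth gradient drift, with noise in every coordinate, is asymptotically equivalent to Gaussian regression. Neither result covers (1.2), and we know of no earlier minimax result for these ratios in model (1.1).

We show that, for $d\ge4$, $s<d/4$ and $s\le1$, the minimax exponent is $4s/(4s+d_*)$, where

$$d_*=\begin{cases}d,& d\le4s+3,\\ 4s+3,&4s+3\le d\le4s+\frac72,\\ d-\frac12,& d\ge4s+\frac72.\end{cases}\tag{1.3}$$

The lower bound does not need $s\le1$.

The half dimension arises as follows. In time $h$, the first $d-1$ coordinates move a distance of order $h$, while the last one repeatedly crosses an interval of length $h^{1/2}$. Neighbours in time reveal how much $m$ varies along that interval. Hence two separate visits need only meet in a box of volume $h^{d-1/2}$, instead of $h^d$. The main point of the paper is that nothing more can be gained. Our calculation for the customary prior with random signs gives only $T^{-4s/(8s+3)}$ when $d$ is large, which would leave room for a rate free of the dimension. A different construction is needed to rule this out.

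Section 2 defines the estimates, and Section 3 states the two bounds. Section 4 presents the least favourable signals. All proofs are in the Appendix.

## 2. Estimation of the Ratios

### 2.1. A decomposition of the signal strength

The difficult ingredient of (1.2) is $Q=E\{m^2(X)w(X)\}$. Throughout the paper,

$$h=T^{-2/(4s+d_*)},\qquad M=T^{\epsilon},$$

where $\epsilon>0$ is small and fixed. The target accuracy is $h^{2s}$. We write $e_d$ for the last unit vector. In this section $s\le1$.

Partition $R^d$ into boxes with side $h$ in the first $d-1$ coordinates and side $l$ in the last, where $l/h$ is a power of 2. Let $\bar m$ be the conditional mean of $m(X)$ given the box containing $X$. Then

$$Q=E\{(2\bar mm-\bar m^2)w\}+E\{(m-\bar m)^2w\}.\tag{2.1}$$

Average both terms over translations of the partition by $ye_d$, $0\le y\le l$, and call the results $Q_1(l)$ and $Q_2(l)$. These are the between-box and within-box parts of $Q$.

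### 2.2. The between-box part

We use a truncated Haar expansion, following the idea of Kerkyacharian and Picard (1996); see also Robins et al. (2008). Fix a translation. Let $\sigma_j=2^{J-j}h$ for $0\le j\le J$, with $J$ chosen so that $\sigma_0\asymp T^{-1/(4d+4)}$. Take nested partitions whose boxes at level $j$ have sides $\sigma_j,\ldots,\sigma_j,\max(\sigma_j,l)$. Integrals in this subsection extend over the level-0 boxes which meet the support of $w$.

Let $G_j$ consist of the level-$j$ box averages of $G=(p,mp,wp,wmp)$. The first term of (2.1) equals $\int\Psi(G_J)$, where

$$\Psi(g)=2g_2g_4/g_1-g_2^2g_3/g_1^2 .$$

Any segment of the record gives an unbiased estimate of $G_j$ on a box $B$. One integrates $I(X_t\in B)$ against $(dt,\ dV_t,\ w(X_t)dt,\ w(X_t)dV_t)$ and divides by the volume of $B$ and the length of the segment.

Fix $N$ with $\sigma_0^N\le h^2$ for all large $T$. Take segments $0,1,\ldots,N$ of length $T/(2N+2)$, separated by gaps of that length. Let $\tilde G$ estimate $G_0$ from segment 0, and put $D_0=G_0-\tilde G$ and $D_j=G_j-G_{j-1}$. The Taylor polynomial of order $N$ for $\int\Psi(G_J)$ about $\tilde G$ is $\int\Psi(\tilde G)$ plus a sum of terms

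$$\int c(x)\,D_{j_1}(x)\cdots D_{j_n}(x)\,dx,\qquad j_1\le\cdots\le j_n,\quad 1\le n\le N.\tag{2.2}$$

Here each factor is one component of the vector indicated, and $c$ is known and constant on level-0 boxes.

Discard the terms with $\sigma_{j_1}\cdots\sigma_{j_n}<h^2$. In each remaining term, estimate the $i$th factor from segment $i$. Truncate the sum to a fixed interval containing all possible values of the target, using 0 if the sum is undefined. Averaging over translations gives $\hat Q_1(l)$.

If $d\le4s+3$, our estimate is $\hat Q=\hat Q_1(h)$.

### 2.3. The within-box part

Let $d>4s+3$. Choose $\ell\in[h^{1/2},2h^{1/2})$ with $\ell/h$ a power of 2. Let $\Lambda_l(z)=l^{-2}(l-|z|)_+$, and define

$$\Lambda=\sum_{i=0}^{2d-1}c_i\Lambda_{2^i\ell},\qquad\text{where}\quad\sum_ic_i4^{ik}=I(k=0)\quad\text{for }0\le k<2d.$$

Its Fourier transform satisfies $1-\hat\Lambda(\eta)=O\{(\ell\eta)^{4d}\}$. Let $H$ be the $d$th derivative of $\{u(1-u)\}^d$. This is a Legendre polynomial, orthogonal on $[0,1]$ to all polynomials of lower degree. For $r>0$,

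$$\mu(r)=\int_0^1H(u)e^{-ru}du=r^d\int_0^1\{u(1-u)\}^de^{-ru}du>0 .$$

Let $\chi$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\ell_j=2^{-j}\ell$ run from $\ell$ down to $h$. Put $\chi_0(\eta)=\chi(\ell\eta)$ and $\chi_j(\eta)=\chi(\ell_j\eta)-\chi(\ell_{j-1}\eta)$. Define $\psi_j$ by

$$\hat\psi_j(\eta)=\frac{\{1-\hat\Lambda(\eta)\}\chi_j(\eta)}{\mu^2(\ell_j^2\eta^2/2)},\tag{2.3}$$

and then set it to zero outside $[-M\ell,M\ell]$.

For a given $j$, write $t=\ell_j^2$ and $\tau=M^2\ell^2$. Let $\varphi_u$ be the $N(0,u)$ density, and put

$$F_k=\frac1t\int_{kt}^{(k+1)t}H\Big(\frac ut-k\Big)dV_u,\qquad U_{k,n}=w(X_{kt})\,F_kF_{k+n+1}\,\frac{\psi_j(V_{(k+n+1)t}-V_{kt})}{\varphi_{nt}(V_{(k+n+1)t}-V_{(k+1)t})}.\tag{2.4}$$

Let $\bar U_j$ be the average of $U_{k,n}$ over $\tau\le nt<2\tau$ and $0\le kt\le T-1$. Our estimate is

$$\hat Q=\sum_ic_i\hat Q_1(2^i\ell)+\sum_j\bar U_j .\tag{2.5}$$

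In both cases we obtain $\hat\xi^2$ and $\hat\zeta^2$ by substituting $\hat Q$, $T^{-1}\int_0^Tw(X_t)dt$ and $T^{-1}\int_0^Tw(X_t)dV_t$ into (1.2). The denominators are truncated below at a small positive constant.

## 3. Asymptotic Properties

We impose the following conditions.

(C1) $m=m_0+f$, where $m_0$ is a fixed linear function whose companion matrix $A$ has only eigenvalues with negative real parts.

(C2) The derivatives of $f$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded on $R^d$ by a constant $B_0>0$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B_0$.

(C3) The weight $w$ is smooth, compactly supported and not identically zero, and $0\le w\le1$.

(C4) The value of $Q$ is at least half its value at $f=0$.

(C5) $d\ge4$ and $0<s<d/4$.

Let $\mathcal F$ be the class of all $f$ satisfying (C2) and (C4). Condition (C4) keeps the ratios bounded. Geometric absolute regularity and the required smoothness of $p$ follow from (C1) and (C2); see Lemma 1.

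**Theorem 1.** *Assume* (C1)–(C5). *For every $\gamma>0$ and all sufficiently large $T$,*

$$\inf_{\tilde\xi^2}\ \sup_{f\in\mathcal F}E|\tilde\xi^2-\xi_w^2|\ \ge\ T^{-4s/(4s+d_*)-\gamma},$$

*where the infimum is over all estimates based on $\{X_t,\ 0\le t\le T\}$. The same bound holds for $\zeta_w^2$.*

**Theorem 2.** *Assume* (C1)–(C5) *and $s\le1$. For every $\gamma>0$, the estimates of Section 2 with sufficiently small $\epsilon$ satisfy*

$$\sup_{f\in\mathcal F}E\big\{|\hat\xi^2-\xi_w^2|+|\hat\zeta^2-\zeta_w^2|\big\}=O\big(T^{-4s/(4s+d_*)+\gamma}\big).$$

**Remark 1.** For a Lipschitz signal, the exponent is $4/(d+4)$ when $5\le d\le7$ and $8/(2d+7)$ when $d\ge8$. At $d=8$ it is $8/23$, against $1/3$ for independent data.

**Remark 2.** Theorem 1 applies to every way of sampling the record. Under (C1)–(C5), no increase in the sampling frequency can give a uniformly root-$T$ estimate. For each fixed $s$, the best possible exponent tends to zero as the order $d$ grows.

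**Remark 3.** We do not prove a matching upper bound for $s>1$, and we do not determine factors of order $T^{o(1)}$. The estimate (2.5) is designed to establish the exponent and is not proposed for practical use.

## 4. Least Favourable Signals

### 4.1. A passage through a cell

Choose a closed ball $O$ on which $w$ and $|x_2|$ are bounded away from zero. About a centre $x^*\in O$, introduce coordinates $(\theta,z,y)\in R\times R^{d-2}\times R$ by

$$x=x^*+h\theta\,(x_2^*,\ldots,x_d^*,0)^\tau+h\,(0,z,0)^\tau+h^{1/2}y\,e_d .$$

The Jacobian is $|x_2^*|h^{d-1/2}$. The *cell* centred at $x^*$ is the cube $[-2M,2M]^d$ in these coordinates. If time is measured in units of $h$, the generator for $f=0$ becomes

$$\mathcal A=\mathcal A_0+h^{1/2}\mathcal R,\qquad\mathcal A_0=\partial_\theta+\tfrac12\partial_y^2 .\tag{4.1}$$

Here $\mathcal R$ is an affine vector field whose coefficients are bounded uniformly in $h$ and $x^*$. Thus $\theta$ acts as a clock.

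A *passage* is a stretch of the path which starts in the cell and lasts $5M$ of these time units. A signal $f=a\,g(\theta,z,y)$ adds the drift $bg$ to $y$, where $b=ah^{1/2}$. Its likelihood ratio over a passage is

$$\mathcal E(g)=\exp\Big\{b\int_0^{5M}g(X_t)dW_t-\frac{b^2}2\int_0^{5M}g^2(X_t)dt\Big\},$$

where $X$ and $W$ denote the rescaled processes.

### 4.2. Hiding the strength of a signal

The following example motivates the construction. It rests on the classical transformation of Doob (1957).

**Example 1.** Replace $\mathcal A$ by $\mathcal A_0$, and start at $\theta=-M$. Let the drift of $y$ be $\partial_y\log(1\pm be^{\theta/2}\cos y)$ for $\theta<0$, and zero afterwards. Up to $O(e^{-M/2})$, the likelihood ratio is $1\pm b\cos y_0$, where $y_0$ is the position at $\theta=0$. Its average over the two signs is 1. A non-zero signal has therefore left almost no trace.

This signal jumps at $\theta=0$, so it violates (C2). We spread the jump over a thin slab of clock times, during which $y$ is very unlikely to move by more than 1. We then combine frequencies with weights of both signs, so that the resulting covariance function is constant on $[-1,1]$. A path cannot tell such a slab from an instant. Because the weights have both signs, we end up comparing two random signals.

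**Proposition 1.** *Let $\epsilon$ be small, $T$ large and $0<b\le h^{1/2}$. For each $x^*\in O$ there are probability measures $\pi_0,\pi_1$ on smooth functions $g$ which are supported in the cell and have all derivatives of orders $0,\ldots,\lceil s\rceil$ bounded by 1. They have the following properties, uniformly in $x^*$.*

(a) $\sup_x|\int g(x)\,d(\pi_1-\pi_0)|\le bM$.

(b) $\int g^2(x)\,d(\pi_1-\pi_0)=K(x)/M$, *where $\int K\to1$ and $\int|K|\le M$ in cell coordinates.*

(c) *Under $f=0$, for a passage from any point on the boundary of the cell,*

$$E\Big\{\int\mathcal E(g)\,d(\pi_1-\pi_0)\Big\}^2=O(T^{-10}).$$

Any other power of $T$ could be obtained in (c). Only the second order term of the likelihood needs the new construction. The higher terms are removed by matching moments, as in Lepski, Nemirovski and Spokoiny (1999).

## Appendix

All bounds are uniform in $f$. We write $\tilde O(r)$ for a quantity bounded by $C_\epsilon M^Cr$, where the exponent $C$ does not depend on $\epsilon$. Since $\epsilon$ is arbitrarily small, such factors do not affect the theorems.

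A quantity is *negligible* if it is $O(T^{-k})$ for every $k$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Whenever we discard such a complement inside an expectation, the integrand has a second moment bounded by a power of $T$, so the error is negligible.

Put $\delta=(\log T)^{-2}$. A continuous martingale with quadratic variation at most $r^2$ stays within $r\log T$ of its starting value w.o.p. We use the same exponential inequality in two further forms. Over a time $O(\delta)$, a path started in a bounded set moves by less than any fixed constant w.o.p. Over such a time, the Girsanov density for a bounded change of drift lies in $[\frac12,2]$ w.o.p., under either law.

**Lemma 1.** *Assume* (C1) *and* (C2), *and let $q_t^f$ be the transition density.*

(i) *We have $q_t^f\le C\min(t,1)^{-d^2/2}$ and $\|q_t^f(x,\cdot)-p\|_1\le C(1+|x|)e^{-ct}$. The density $p$ is bounded, has a bounded second moment, and is bounded away from zero on compact sets.*

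(ii) *If $\phi$ is supported in a fixed ball, then $T^{-1}\int_0^T\phi(X_t)dt$ and $T^{-1}\int_0^T\phi(X_t)dV_t$ have variances at most $C\|\phi\|_2^2/T$.*

(iii) *If $s\le1$, then $p$ is $s$-Hölder. On compact sets, for $0<r<\frac12$,*

$$|p(x+re_d)+p(x-re_d)-2p(x)|\le Cr^{1+s}\log(1/r).$$

**Proof.** The density $q_t=q_t^0$ is Gaussian with mean $e^{tA}x$ and a covariance matrix $\Sigma_t$. After the $i$th coordinate is divided by $t^{d-i+1/2}$, this matrix has a positive definite limit as $t\to0$. Hence $\det\Sigma_t\asymp t^{d^2}$, and both $\Sigma_t^{-1/2}e_d$ and $\Sigma_t^{-1/2}e^{tA}e_d$ are $O(t^{-1/2})$.

Let $\bar q_t$ be the transition density for $f=0$ with doubled noise variance. It follows that a derivative of $q_t(x,x')$ of order $k$ in $(x_d,x_d')$ is bounded by $C_kt^{-k/2}\bar q_t(x,x')$ for $t\le1$. Iterating Duhamel's formula

$$q_t^f(x,x')=q_t(x,x')+\int_0^t\!\!\int q^f_{t-u}(x,v)f(v)\,\partial_{v_d}q_u(v,x')\,dv\,du\tag{A.1}$$

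and using the semigroup property of $\bar q$ gives $|q_t^f-q_t|\le Ct^{1/2}\bar q_t$ for $t\le1$. This proves the upper bound on $q_t^f$.

For a small fixed $t_0$, it also gives $q^f_{t_0}(x,x')\ge c$ whenever $|\Sigma_{t_0}^{-1/2}(x'-e^{t_0A}x)|\le1$. By Girsanov's theorem and the Cauchy–Schwarz inequality, $P^f_x(X_t\in B)\ge c_tP_x^0(X_t\in B)^2$ for every Borel set $B$. Together these bound $q_t^f$ below on compact sets, for each fixed $t\ge1$. Variation of constants gives $E_x|X_t|^2\le Ce^{-ct}|x|^2+C$.

We now apply Harris's theorem in the form of Hairer and Mattingly (2011). Suppose a Markov kernel $P$ satisfies $P\mathcal V\le\alpha\mathcal V+C_1$, with $\mathcal V\ge0$ and $\alpha<1$. Suppose also that the measures $P(x,\cdot)$ have a common component on $\{\mathcal V\le C_2\}$ for some $C_2>2C_1/(1-\alpha)$. Then $P^n(x,\cdot)$ converges geometrically in total variation to a unique invariant law, with prefactor $C\{1+\mathcal V(x)\}$. The constants depend only on $\alpha,C_1,C_2$ and the mass of the component. Taking $\mathcal V(x)=|x|$ and a large time step proves (i).

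By (i), $|\mathrm{Cov}\{\phi(X_0),\phi(X_t)\}|\le Ce^{-ct}\|\phi\|_2^2$. Apply this to $\phi$ and $m\phi$, and use the Itô isometry, to obtain (ii).

For (iii), integrate (A.1) against $p(x)$ to get

$$p(x')=\int p(x)q_t(x,x')dx+\int_0^tZ_u(x')du,\qquad Z_u(x')=\int(pf)(v)\,\partial_{v_d}q_u(v,x')dv .$$

Translating $x'$ by a vector $v_0$ amounts to translating $pf$ by $e^{-uA}v_0$. The modulus of continuity $\varpi$ of $p$ is finite and subadditive, so $\varpi(r)\le C_tr+Ct^{1/2}\{\varpi(r)+r^s\}$. Taking $t$ small gives the Hölder bound.

The kernel defining $Z_u$ integrates to zero in $v$, as do its derivatives in $x_d'$. Subtracting $(pf)(x')$ therefore gives $|Z_u|\le Cu^{(s-1)/2}$ and $|\partial_d^2Z_u|\le Cu^{(s-3)/2}$ on compact sets. The second difference of $p$ is thus at most $Cr^2+C\int_0^1u^{(s-1)/2}\min(1,r^2/u)du$, which proves (iii). ∎

**Lemma 2.** *An estimate of any one of $\xi_w^2$, $\zeta_w^2$, $Q$ and $Q^*=E\{f^2(X)w(X)\}$ with maximal mean absolute error $r$ yields estimates of the others with error $O(r+T^{-1/2})$.*

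**Proof.** By Lemma 1(ii), the quantities $Ew$, $E(mw)$ and $Q-Q^*=E\{(2m_0m-m_0^2)w\}$ can be estimated with error $O(T^{-1/2})$. By Lemma 1(i), $c\le Ew\le1-c$. Also $c\le Q\le C$ and $Q-E^2(mw)\ge(1-Ew)Q$. Hence the maps between the four quantities are Lipschitz on the relevant ranges. ∎

**Proof of Proposition 1.** We work in cell coordinates and rescaled time.

*Step 1: a flat kernel without low frequencies.* Let $\Pi$ be the Fourier multiplier $\chi(\eta/\eta_0)$ on $R$, with $\chi$ as in Section 2.3. For small $\eta_0$, the map $r\mapsto\chi\,\Pi r$ is a contraction on $L^1$, since its norm is $O(\eta_0)$. The solution of $r=\chi+\chi\,\Pi r$ is smooth and compactly supported. Hence $R=r-\Pi r$ is a Schwartz function, with

$$R=1\ \text{ on }[-1,1],\qquad\hat R=0\ \text{ on }[-\eta_0,\eta_0].$$

Let $\rho(\theta)$ be a fixed smooth step function of $\theta/\delta$, rising from 0 to 1 on the slab $|\theta|\le\delta$. Let $c_1(z)$ be a smooth density supported in the unit ball. Let $\chi_*(z)$ be a smooth compactly supported function equal to 1 for $|z|\le2$. Let $c_2(y)$ be a real Schwartz function with integral 1 and Fourier support in $[-\eta_0/2,\eta_0/2]$. Define

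$$c(x)=\rho'(\theta)c_1(z)c_2(y),\qquad\Theta(x,x')=c(x)\,(\mathcal A\rho)(x')\,\chi_*(z')\,R(y'-y).$$

Each Schwartz seminorm of $\Theta$ is bounded by a power of $\log T$. Its Fourier transform vanishes whenever the frequency of $y$ or of $y'$ is less than $\eta_0/2$ in absolute value.

*Step 2: inverting the generator.* Consider Schwartz functions with no $y$-frequencies in $(-\eta_0/2,\eta_0/2)$. On this space $\mathcal A_0$ has a continuous inverse $\mathcal G_0$, with multiplier $(i\omega-\eta^2/2)^{-1}$. The operator $\mathcal R$ also acts continuously on the space, since its coefficients are affine. Put

$$\mathcal G=\sum_{k<N_1}\mathcal G_0(-h^{1/2}\mathcal R\mathcal G_0)^k,\qquad\text{so that}\qquad\mathcal A\mathcal G=I-(-h^{1/2}\mathcal R\mathcal G_0)^{N_1}.$$

The seminorms of $(\mathcal G\otimes\mathcal G)\Theta$ are bounded by powers of $\log T$. Let $\vartheta$ be a fixed smooth cutoff in $x/M$, equal to 1 on $[-M/2,M/2]^d$ and supported in $[-M,M]^d$. Set $\Phi=(\vartheta\otimes\vartheta)\cdot(\mathcal G\otimes\mathcal G)\Theta$. The cutoff has a negligible effect, so for a large fixed $N_1$,

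$$\sup|(\mathcal A\otimes\mathcal A)\Phi-\Theta|=O(T^{-7}).\tag{A.2}$$

Apply Fourier inversion to $(\mathcal G\otimes\mathcal G)\Theta$, multiply by the cutoffs and polarize. This gives

$$\tfrac12\{\Phi(x,x')+\Phi(x',x)\}=\int\phi(x)\phi(x')\,\lambda(d\phi).$$

Here the $\phi$ are real and smooth, are supported in $[-M,M]^d$, and have derivatives up to order $\lceil s\rceil+1$ bounded by 1. The total variation of the signed measure $\lambda$ is at most a power of $\log T$.

Put $K(x)=\int\{\partial_y\phi(x)\}^2\lambda(d\phi)=(\partial_y\partial_{y'}\Phi)(x,x)$. Its Schwartz seminorms are also bounded by powers of $\log T$. In computing $\int K$, we may replace $\mathcal G,\mathcal A,\vartheta$ by $\mathcal G_0,\mathcal A_0,1$ at a cost of $o(1)$. At opposite frequencies, the multiplier of $\partial_y\mathcal G_0\otimes\partial_{y'}\mathcal G_0$ is

$$\frac{\eta^2}{\omega^2+\eta^4/4}=\int_{-\infty}^\infty e^{i\omega t-|t|\eta^2/2}dt .$$

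Consequently

$$\int K=\int c(x)\int_{-\infty}^{\infty}\rho'(\theta+t)\,ER(W_{|t|})\,dt\,dx+o(1)=1+o(1).\tag{A.3}$$

*Step 3: the second order term is additive.* Start a passage on the boundary of the cell. By (4.1), w.o.p. we have $|X_t|\le CM$ and $|\dot\theta-1|+|\dot z|\le CMh^{1/2}$ throughout. The passage then ends with $\theta>2M$. Also w.o.p., $y$ and $z$ vary by less than 1 while the path is in the slab.

On these events $\chi_*$ and $R$ equal 1 wherever they affect $\Theta(X_t,X_u)$. Moreover $(\mathcal A\rho)(X_u)=d\rho(\theta_u)/du$. If the path starts before the slab, it follows that

$$\iint\Theta(X_t,X_u)\,du\,dt=\int c(X_t)\,dt.\tag{A.4}$$

If it starts after the slab, both sides vanish. If it starts within the slab, then initially $|y|$ or $|z|$ is at least $2M$, and both sides are negligible.

Write $\mathcal E(g)=\sum_kb^kI_k(g)$, where $I_k(g)$ is the $k$-fold iterated Itô integral of $g(X_t)$. In particular, $2I_2(g)=(\int g\,dW)^2-\int g^2dt$. Every $\phi$ vanishes at both ends of the passage w.o.p., so Itô's formula gives $\int\partial_y\phi\,dW=-\int\mathcal A\phi\,dt$. Put $k_0=(\vartheta c-K)/2$. By (A.2) and (A.4),

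$$I^*:=\int I_2(\partial_y\phi)\,\lambda(d\phi)=\int_0^{5M}k_0(X_t)\,dt+O(T^{-6})\quad\text{in }L^2.\tag{A.5}$$

*Step 4: it equals a first order term.* Let $P_t$ be the semigroup of $\mathcal A$, and put $\Xi=\int_0^{5M}P_tk_0\,dt$. Then $\mathcal A\Xi=P_{5M}k_0-k_0$. Since $k_0$ vanishes for $\theta>M$, w.o.p. $P_{5M}k_0$ is negligible along the passage and $\Xi$ is negligible at its end. Itô's formula and (A.5) give

$$I^*-\int_0^{5M}\partial_y\Xi(X_t)\,dW_t=\Xi(X_0)+O(T^{-6})\quad\text{in }L^2 .$$

The left side has mean zero and $\Xi(X_0)$ is a constant. Hence the left side is itself $O(T^{-6})$ in $L^2$.

Now $I^*$ is an Itô integral whose integrand vanishes when $X_t\notin[-M,M]^d$. Let $g_0$ be $\partial_y\Xi$ multiplied by a smooth cutoff with values in $[0,1]$, equal to 1 on that cube and supported in the cell. By the Itô isometry, the cutoff can only reduce the error. Therefore

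$$\|I^*-I_1(g_0)\|_{L^2}=O(T^{-6}).\tag{A.6}$$

The process is linear, and its derivative in the starting point is bounded for $t\le5M$. Thus each derivative of $g_0$ is at most $M$ times a power of $\log T$. In particular, $bg_0$ satisfies the derivative bounds in the Proposition.

*Step 5: the priors.* Choose finitely supported signed measures $\nu_1,\nu_2$ on $[-1,1]$ with $\int r^kd\nu_i=I(k=i)$ for $0\le k\le N_2$. Let $\nu$ be the image of $\nu_2\otimes\lambda$ under $(r,\phi)\mapsto r\,\partial_y\phi$, minus the image of $\nu_1$ under $r\mapsto rbg_0$.

The measure $\nu$ has total mass zero, and its total variation is at most a power of $\log T$. Divide its positive and negative parts by $M$, and add equal masses at $g=0$. This gives probability measures with $\pi_1-\pi_0=\nu/M$.

Since $\int g\,d\nu=-bg_0$ and $\int g^2d\nu=K$, parts (a) and (b) follow, using (A.3). Finally, $\|I_k(g)\|_{L^2}\le(5M)^{k/2}$ when $|g|\le1$. For a large fixed $N_2$, therefore,

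$$\int\mathcal E(g)\,d\nu=b^2\{I^*-I_1(g_0)\}+O(T^{-6})\quad\text{in }L^2 .$$

Together with (A.6), this proves (c). ∎

**Proof of Theorem 1.** We return to the original time scale. Since $d_*>4s$, Lemma 2 allows us to work with $Q^*$. All our signals satisfy $|f|\le a=h^sM^{-C_0}$, where $C_0$ is a large constant independent of $\epsilon$.

Let $p_0$ be the stationary density for $f=0$. Run the dynamics with and without $f$ from $p$ for a time $(\log T)^2$. Pinsker's inequality and Lemma 1(i) give $\|p-p_0\|_1\le Ca\log T$. Hence (C4) holds for large $T$, and

$$Q^*=\int f^2wp_0+O(a^3\log T).\tag{A.7}$$

We may also start every process from $p_0$, at a cost of $o(1)$ in total variation.

It suffices to find two priors with the following properties. The mixed laws of the record have Kullback–Leibler divergence $o(1)$. The values of $Q^*$ concentrate about two points whose distance is at least $ca^2M^{-d-1}$. An estimate with error of smaller order than this distance would then give a consistent test between the mixtures, which is impossible.

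Below, $W_t=V_t-V_0-\int_0^tm_0(X_u)du$.

*Case 1: $d\le4s+\frac72$.* Here $d_*=\min(d,4s+3)$. Place order $h^{-d}$ disjoint cubes of side $h$ in $O$. Let $f_j$ be a smooth bump of height $a$ rescaled to the $j$th cube. Compare $f=0$ with $f=\sum_j\pm f_j$, where the signs are independent and symmetric. Condition (C2) holds, and $Q^*\asymp a^2$ for all choices of sign.

Put $Z_j=\int_0^Tf_j(X_t)dW_t$, and let $O_j$ be the time spent in cube $j$. Under $f=0$, the inequality $\log\cosh r\ge r^2/2-r^4/12$ and the Burkholder–Davis–Gundy inequality bound the divergence by

$$\sum_jE\{\tfrac12\langle Z_j\rangle-\log\cosh Z_j\}\le\frac1{12}\sum_jEZ_j^4\le Ca^4\sum_jEO_j^2 .$$

Consider a path started in a cube, and its probability of lying in that cube at time $t$.

- For $t\le Ch$, this is at most $Cht^{-1/2}$, by considering the last coordinate.
- For $Ch\le t\le\delta$, it is negligible, because the first coordinate moves at a speed bounded away from zero w.o.p.
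- For $t\ge\delta$, it is $\tilde O(h^d)$, by Lemma 1(i).

Thus $EO_j^2=\tilde O\{Th^d(h^{3/2}+Th^d)\}$, and the divergence is $\tilde O\{a^4(Th^{3/2}+T^2h^d)\}$. Since $T=h^{-2s-d_*/2}$, both $h^{4s}Th^{3/2}$ and $h^{4s}T^2h^d$ are at most 1. The divergence is therefore $o(1)$ if $C_0$ is large.

*Case 2: $d>4s+\frac72$.* Here $d_*=d-\frac12$. Place order $M^{-d}h^{-(d-1/2)}$ disjoint cells in $O$. Under prior $i=0,1$, let $f=\sum_jf_j$ with $f_j=ag_j$. The $g_j$ are independent, and are drawn from the measures $\pi_i$ of Proposition 1 for their cells, with $b=ah^{1/2}$. Derivatives of $f$ of order $k\le\lceil s\rceil$ are $O(ah^{-k})$, so (C2) holds.

The function $wp_0$ varies by $O(Mh^{1/2})$ on a cell. By Proposition 1(b), the prior means of $\int f^2wp_0$ therefore differ by at least $ca^2M^{-d-1}$. By independence, the standard deviations are $\tilde O(a^2h^{(d-1/2)/2})$. With (A.7), this gives the required separation.

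Let $\mathcal E_t(f_j)$ be the stochastic exponential of $\int_0^tf_j(X_u)dW_u$, and put

$$L^i_j(t)=\int\mathcal E_t(f_j)\,d\pi_i,\qquad\beta^i_j(t)=\frac{\int f_j(X_t)\mathcal E_t(f_j)\,d\pi_i}{L^i_j(t)} .$$

The cells are disjoint, so mixture $i$ has density $\prod_jL_j^i$ relative to $f=0$. Under this mixture, $W$ has drift $\sum_j\beta_j^i$. The divergence between the mixtures is consequently

$$\frac12\sum_jE\int_0^T\{\beta_j^1(t)-\beta_j^0(t)\}^2dt,\tag{A.8}$$

with the expectation taken under mixture 0. We bound this expectation under each fixed signal with $|f|\le a$.

For each cell, begin a passage when the path first lies in it. Begin the next passage at the first such time after the previous one ends. The $j$th integrand vanishes outside the passages of cell $j$.

*First passages.* Consider a first passage which starts on the boundary. Initially $\mathcal E_t(f_j)=1$ for all $f_j$. Under $f=0$, Proposition 1(c) shows that the martingale $L_j^1-L_j^0$ has second moment $O(T^{-10})$ during the passage. Its Itô integrand is $\beta_j^1L_j^1-\beta_j^0L_j^0$, and

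$$(\beta_j^1-\beta_j^0)L_j^0=(\beta_j^1L_j^1-\beta_j^0L_j^0)-\beta_j^1(L_j^1-L_j^0).$$

Hence $\int(\beta_j^1-\beta_j^0)^2(L_j^0)^2dt$ over the passage has expectation $O(T^{-10})$ under $f=0$. W.o.p., $L_j^0\ge\frac12$ throughout, and the density of the actual law of the passage is at most 2. The passage thus contributes $O(T^{-10})$ to (A.8). There are $O(T^2)$ cells, so the total is $o(1)$.

*The number of later passages.* With conditional probability at least $\frac12$, a passage spends its whole duration $5Mh$ in a fixed multiple of its cell. That set has volume $\tilde O(h^{d-1/2})$. Over any part of $[0,T]$ in which the density of $X_t$ is $\tilde O(1)$, the expected number of passages of a cell is therefore $\tilde O(Th^{d-3/2})$.

This applies to the process started from $p_0$. By Lemma 1(i), it also applies conditionally, from time $\delta$ after the start of any passage. Before that time no new passage of the same cell begins w.o.p., because $\theta$ keeps increasing. By the strong Markov property,

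$$P(\text{cell }j\text{ has at least }k\text{ passages})\le\varrho^k,\qquad\varrho=\tilde O(Th^{d-3/2}).$$

In the present case $Th^{d-3/2}=h^{d/2-5/4-2s}\le h^{1/2}$. Hence a cell has at most $2\varrho^2$ later passages in expectation, and at most $\log T$ passages w.o.p.

*The cost of a later passage.* We have

$$\Big|\beta_j^i(t)-\int f_j(X_t)\,d\pi_i\Big|\le2a\int|\mathcal E_t(f_j)-1|\,d\pi_i .$$

Stop when the time spent in the cell reaches $5Mh\log T$. Until then, $\log\mathcal E_t(f_j)$ is a martingale plus a drift, and both the quadratic variation and the drift are $O(b^2M\log T)$. Every fixed $L^k$ norm of $\sup_t|\mathcal E_t(f_j)-1|$ is thus $O\{b(M\log T)^{1/2}\}$.

By the Minkowski and Markov inequalities, the right side of the last display is at most $abM$ for all $t$, w.o.p. With Proposition 1(a), this gives $|\beta_j^1-\beta_j^0|\le3abM$. A later passage therefore contributes $\tilde O(a^4h^2)$. The same bound covers the one passage which may start inside a cell at time 0.

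Summing over cells, (A.8) is at most

$$o(1)+\tilde O\big(h^{-(d-1/2)}\varrho^2a^4h^2\big)=o(1)+\tilde O\big(a^4T^2h^{d-1/2}\big).$$

Since $h^{4s}T^2h^{d-1/2}=1$, this is $o(1)$ if $C_0$ is large. ∎

For the rest of the Appendix, $s\le1$.

**Lemma 3.** *Let $l\asymp h^\kappa$, where $\kappa\in\{\frac12,1\}$ and $d-1+\kappa\le d_*$. Then $E|\hat Q_1(l)-Q_1(l)|=\tilde O(h^{2s})$.*

**Proof.** It suffices to treat each translation. The estimate is bounded, so by Lemma 1(i) we may treat the segments as independent, at a negligible cost.

By Lemma 1(ii), Chebyshev's inequality and a union bound, $\|D_0\|_\infty\le\sigma_0^s$ except with probability $O(\sigma_0^{-2d-2s}/T)=O(T^{-1/2})$. Condition on a value of $\tilde G$ for which this bound holds. Since $G$ is $s$-Hölder on compact sets, $\|D_j\|_\infty\le C\sigma_j^s$ for all $j$. This remains true at levels where the last side is no longer divided.

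The Taylor remainder and each discarded term are thus $O(h^{2s})$. There are at most a power of $\log T$ terms, and the retained ones are estimated without bias.

Let $K_j$ be the reciprocal of the volume of a level-$j$ box. By Lemma 1(ii), an estimated factor has pointwise second moment at most $C(1+K_j/T)$. In (2.2), replace the factors by their estimates one at a time, in the order $1,\ldots,n$. The successive changes are orthogonal. Applying Lemma 1(ii) to each, given the earlier segments, bounds the variance by

$$\frac CT\prod_{i<n}\Big(1+\frac{K_{j_i}}T\Big).$$

Expand the product. The constant term gives $C/T\le Ch^{4s}$.

Consider a term containing $r\ge1$ of the $K_{j_i}$. The corresponding $r$ sides, together with the smallest side $\sigma_{j_n}$, have product at least $h^2$. Hence these $r$ sides have product at least $h^{2r/(r+1)}$. Also $K_j\le C\sigma_j^{-(d-1)}h^{-\kappa}$ and $T^{-1}\le h^{2s+(d-1+\kappa)/2}$. The term is therefore at most a constant times $h$ raised to the power

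$$2s(r+1)+\frac{r-1}2\Big\{(d-1)\frac{r-1}{r+1}-\kappa\Big\}.$$

This equals $4s$ for $r=1$. It exceeds $4s$ for $r\ge2$, because $d\ge4$. ∎

Now let $d>4s+3$, so that $\ell^2\asymp h$. The remaining calculations concern paths run for a time $O(\delta)$ from the support of $w$. In them we modify $m$ outside a large ball to make it bounded and $s$-Hölder, which has a negligible effect.

Let $J_u$ be the flow of $\dot x=(x_2,\ldots,x_d,0)^\tau$. It is linear and preserves volume. Define

$$S(z)=\frac12\int w(x)p(x)\big\{m(x+\tfrac z2e_d)-m(x-\tfrac z2e_d)\big\}^2dx,$$

so that $S(z)\le C|z|^{2s}$.

**Lemma 4.** *Let $k$ be a finite signed measure on points $(u_1,y_1,u_2,y_2)$, whose marginals on $(u_1,y_1)$ and on $(u_2,y_2)$ are zero. Suppose that, apart from negligible total variation, it is carried by $|u_i|=\tilde O(\ell^2)$ and $|y_i|=\tilde O(\ell)$. Put*

$$k[x]=\int m(J_{u_1}x+y_1e_d)\,m(J_{u_2}x+y_2e_d)\,dk .$$

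*Call $k$ even or odd according to its behaviour under $(y_1,y_2)\mapsto(-y_1,-y_2)$.*

(i) *If $k$ is even with total variation $\tilde O(1)$, then $\int wp\,k[x]\,dx=-\int S(y_1-y_2)\,dk+\tilde O(\ell^{4s})$.*

(ii) *If $k$ is odd with total variation $\tilde O(\ell)$, then $\int wpm\,k[x]\,dx=\tilde O(\ell^{4s})$.*

**Proof.** Let $\omega=wp$ in (i) and $\omega=wpm$ in (ii). Both functions are $s$-Hölder and compactly supported. Since the marginals vanish, the product in $k[x]$ may be replaced by $-\frac12$ times the squared difference of its factors.

Let $\bar u,\bar y$ be the half sums of the coordinates, and let $u,y$ be the half differences. Put

$$D(x;u,y)=\{m(J_ux+ye_d)-m(J_{-u}x-ye_d)\}^2 .$$

Then $D(x;u,y)=\tilde O(\ell^{2s})$ and $D(x;u,y)-D(x;0,y)=\tilde O(\ell^{3s})$.

Take $J_{\bar u}x+\bar ye_d$ as the new variable of integration. The arguments of $m$ then agree with those in $D$ up to $\tilde O(\ell^3)$. The argument of $\omega$ is $x-\bar ye_d+\tilde O(\ell^2)$. Hence the integral of $\omega$ times the squared difference equals

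$$\int\omega(x-\bar ye_d)D(x;0,y)\,dx+\int\omega(x)\{D(x;u,y)-D(x;0,y)\}\,dx+\tilde O(\ell^{4s}).\tag{A.9}$$

The function $D(x;0,y)$ is even in $y$. Thus the odd part of (A.9) is $\tilde O(\ell^{3s})$. This proves (ii), since $1+3s\ge4s$.

For (i), Lemma 1(iii) shows that the even part of the first integral is $2S(2y)+\tilde O(\ell^{4s})$. For the second integral, note that $D(x;u,-y)=D(x;-u,y)$. Writing $\Delta(x)=m(x+ye_d)-m(x-ye_d)$, we have

$$\tfrac12\{D(x;u,y)+D(x;-u,y)\}-D(x;0,y)=\Delta(x)\{\Delta(J_ux)+\Delta(J_{-u}x)-2\Delta(x)\}+\tilde O(\ell^{4s}).$$

Because $J_u$ preserves volume, the integral of the main term against $\omega$ is

$$-\int\{(\omega\Delta)(J_ux)-(\omega\Delta)(x)\}\{\Delta(J_ux)-\Delta(x)\}\,dx=O(|u|^{2s})=\tilde O(\ell^{4s}).$$

This proves (i). ∎

**Lemma 5.** *Let $\Omega_j$ have Fourier transform $(1-\hat\Lambda)\chi_j$. Then*

$$E\bar U_j=-\int S\,\Omega_j+\tilde O(h^{2s}),\qquad\mathrm{Var}(\bar U_j)=\tilde O(h^{-3/2}/T).$$

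**Proof.** Before truncation, $\psi_0$ is a fixed Schwartz function rescaled to width $\ell$. For $j\ge1$, $\psi_j$ is such a function at width $\ell_j$, minus its convolution with $\Lambda$. Hence $\|\psi_j\|_1\le C$ and $\|\psi_j\|_2^2\le C/\ell_j$, and the truncation removes negligible mass.

Let $P^\circ$ be the law for $m=0$, and under it write $W=V-V_0$. The increment $X_{(k+1)t}-J_tX_{kt}$ consists of Wiener integrals of polynomials of degree less than $d$. By the orthogonality of $H$, the $F_k$ are independent of the whole sequence $\{X_{kt}\}$ under $P^\circ$. They are independent centred normal variables with variance $C/t$.

*The mean.* Take $k=0$ and condition on $X_0=x$. Let $\Gamma$ be the fraction in (2.4), and write $F=F_0$, $F'=F_{n+1}$ and $t_*=(n+2)t$. Put $\beta=m(x)$ and $g=m-\beta$. The Girsanov density on $[0,t_*]$ is

$$e^{\beta W_{t_*}-\beta^2t_*/2}\,\mathcal E\,\mathcal E_{\rm gap}\,\mathcal E'.$$

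The last three factors are $\exp\{\int g(X_u)(dW_u-\beta du)-\frac12\int g^2(X_u)du\}$, taken over the interval of $F$, the gap, and the interval of $F'$.

If $\mathcal E$ or $\mathcal E'$ is replaced by 1, the expectation of $\Gamma FF'$ times this density vanishes, by the independence just noted. Therefore

$$E_x(\Gamma FF')=E_x^\circ\big\{\Gamma\,e^{\beta W_{t_*}-\beta^2t_*/2}\,F(\mathcal E-1)\,\mathcal E_{\rm gap}\,F'(\mathcal E'-1)\big\}.$$

W.o.p., $X_u=J_ux+W_ue_d+\tilde O(\ell^3)$ and $g(X_u)=\tilde O(\ell^s)$ on $[0,t_*]$. Let $Z$ and $Z'$ be the integrals of $g(J_ux+W_ue_d)(dW_u-\beta du)$ over the two intervals. W.o.p.,

$$FZ=\tilde O(\ell^s),\qquad F(\mathcal E-1)=FZ+\tilde O(\ell^{3s}),\qquad\mathcal E_{\rm gap}=1+\tilde O(\ell^{1+s}),$$

and the first two relations also hold for the primed quantities. Since $E^\circ|\Gamma|=\|\psi_j\|_1$, we obtain

$$E_x(\Gamma FF')=E^\circ\{\Gamma(1+\beta W_{t_*})\,FZ\,F'Z'\}+\tilde O(\ell^{4s}).\tag{A.10}$$

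Multiplication by $\Gamma$ replaces the conditional density of $z=W_{(n+1)t}$, given the first interval, by $\psi_j(z)$. For each $z$, the expectations over the two intervals then factorize. Put $\bar H_u=\int_0^uH(r/t)dW_r$. For bounded $\phi$, the Itô isometry gives

$$E^\circ\Big\{F\int_0^t\phi(u,W_u)dW_u\Big\}=\frac1t\int_0^tH(u/t)\,E^\circ\phi(u,W_u)\,du,$$

$$E^\circ\Big\{F\int_0^t\phi(u,W_u)du\Big\}=\frac1t\int_0^tE^\circ\{\bar H_u\phi(u,W_u)\}\,du,$$

$$E^\circ\Big\{W_tF\int_0^t\phi(u,W_u)dW_u\Big\}=\frac1t\int_0^tE^\circ\big[\{\bar H_u+H(u/t)W_u\}\phi(u,W_u)\big]\,du .$$

The first formula integrates $\phi$ against an even measure of total variation $O(1)$. The other two use odd measures of total variation $O(t^{1/2})$. All three measures have mass zero, so $g$ may be replaced by $m$ in them.

Expand (A.10) in the explicit powers of $\beta$. Terms of degree at least two are $\tilde O(\ell^{2+2s})$. The rest is $k_{\rm e}[x]+m(x)k_{\rm o}[x]$, where $k_{\rm e}$ and $k_{\rm o}$ satisfy the conditions of Lemma 4(i) and (ii) respectively. The image of $k_{\rm e}$ under $y_1-y_2$ has Fourier transform $\mu^2(t\eta^2/2)\hat\psi_j(\eta)$. By (2.3), this image is $\Omega_j$ up to negligible total variation. Integrating against $wp$ proves the first assertion.

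*The variance.* Under $P^\circ$, distinct $U_{k,n}$ are orthogonal, as one sees by conditioning on $\{X_{kt}\}$. Moreover,

$$E^\circ U_{k,n}^2\le\frac C{t^2}\,E^\circ\int\frac{\psi_j^2(z)}{\varphi_{nt}(z-W_t)}\,dz\le\frac{C\tau^{1/2}}{t^2\ell_j}.$$

Group the starting times $kt$ into blocks of length of order $\delta$. A block contains order $\delta\tau/t^2$ pairs $(k,n)$. Under $P^\circ$, its average has second moment at most $C/(\delta\tau^{1/2}\ell_j)=\tilde O(h^{-3/2})$. The bound is unchanged if some terms are replaced by zero.

The same bound holds under the actual law, from any starting point. To see this, apply the Markov property at the first time $kt$ in the block with $w(X_{kt})\ne0$. Over the remaining time $O(\delta)$, the Girsanov density is at most 2 w.o.p.

By Lemma 1(i), two block averages at time distance $u$ therefore have covariance $\tilde O(h^{-3/2})e^{-cu}$. Summing over blocks proves the second assertion. ∎

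**Proof of Theorem 2.** By the proof of Lemma 2, it suffices to show that $E|\hat Q-Q|=\tilde O(h^{2s})$. If $d\le4s+3$, then $Q_2(h)=O(h^{2s})$, and Lemma 3 with $\kappa=1$ gives the result.

Let $d>4s+3$, so that $d_*\ge\max(d-\frac12,4s+3)$. Lemma 3 with $\kappa=\frac12$ covers the first sum in (2.5). It remains to show that the second sum estimates $\sum_ic_iQ_2(2^i\ell)$.

Fix $l=2^i\ell$. Let $\tilde m(x)$ be the Lebesgue average of $m$ along the segment through $x$, in direction $e_d$, which spans the box containing $x$. Since $m$ and $p$ are $s$-Hölder, $\bar m$ differs from the Lebesgue average over the box by $O(l^{2s})$. Hence $\bar m-\tilde m=O(h^s)$. This difference is constant on each segment, and the average of $(m-\tilde m)wp$ over the segment is $O(l^{2s})$. Replacing $\bar m$ by $\tilde m$ therefore changes $Q_2(l)$ by $O(h^{2s})$.

After averaging over translations, $(m-\tilde m)^2(x)$ has the form $k[x]$ of Lemma 4(i), with $u_1=u_2=0$. The image of this $k$ under $y_1-y_2$ is the unit mass at 0 minus $\Lambda_l$. Consequently

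$$\sum_ic_iQ_2(2^i\ell)=\int S\Lambda+\tilde O(h^{2s}).\tag{A.11}$$

Let $\Upsilon$ have Fourier transform $\chi(h\eta)$. Then $\sum_j\Omega_j=\Upsilon-\Lambda*\Upsilon$ and $\int S|\Upsilon|=O(h^{2s})$. The function $\Upsilon$ is even with integral 1, and $\Lambda''$ is a measure of total variation $O(\ell^{-2})$. Thus $\|\Lambda*\Upsilon-\Lambda\|_1=O(h^2/\ell^2)=O(h)$.

Apart from negligible mass, this difference is carried by $|z|\le M\ell$, where $S=\tilde O(h^s)$. Since $h^{1+s}\le h^{2s}$, Lemma 5 shows that $\sum_jE\bar U_j$ also equals the right side of (A.11).

Finally, there are $O(\log T)$ values of $j$, and

$$h^{-3/2}/T=h^{2s+(d_*-3)/2}\le h^{4s}.$$

The standard deviation of $\sum_j\bar U_j$ is therefore $\tilde O(h^{2s})$, which proves the theorem. ∎
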